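\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\def\b{\mathbf}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\title{Nearly Cubic Weight Lower Bounds for Sparse Coding\\ via ReLU Networks of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks obtained by unrolling a sparse coding algorithm contain one copy of the dictionary per iteration. Their number of weights is therefore the size of the dictionary multiplied by the order of accuracy. We prove that at high accuracy this product is unavoidable for ReLU networks of any depth, with arbitrary real weights, skip connections and convolutional weight sharing. Consider $\lambda$-sparse codes over $d$ atoms, and perturb any sufficiently overcomplete dictionary by Gaussian noise of size $\eta\le\exp(-\operatorname{poly}(d))$. For $\log d\lesssim K\le\lambda$, error $\eta^K$ then requires $\Omega(K\lambda d/\log^2 d)$ weights. For suitable dictionaries, including incoherent ones, $O(K\lambda d\log d)$ weights suffice. For Gaussian dictionaries at nearly linear sparsity, exact recovery, and even recovery of polynomially many digits, requires $d^3/\operatorname{polylog}d$ weights, although the problem is described by fewer than $d^2$ numbers. The bounds use no complexity assumption. With the ELU activation and weights shared inside layers, the factor $K$ disappears.
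\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) are often described as extractors of sparse features. Sparse coding makes this description precise: a dictionary $\b D\in\RR^{m\times d}$ is fixed, and a network has to compute a sparse vector $\b x$ from $\b y=\b D\b x$. Papyan et al.\ \cite{PRE} introduced a multilayer convolutional version of this problem, and Li, Feng and Zhou \cite{LFZ} extended it to general dictionaries. We use the noiseless form of their model.

\begin{defn}[Deep sparse coding]\label{dsc}
Given dictionaries $\b D_1,\dots,\b D_J$, sparsity levels $\lambda_1,\dots,\lambda_J$ and a signal $\b x_0=\b y$, find $\b x_1,\dots,\b x_J$ with $\b x_{j-1}=\b D_j\b x_j$ and $\|\b x_j\|_0\le\lambda_j$ for all $j$.
\end{defn}

Gregor and LeCun \cite{GL} proposed to solve the case $J=1$ by unrolling iterative soft thresholding into a network, called LISTA. Chen et al.\ \cite{CLWY} proved that such a network converges geometrically. Li, Feng and Zhou realized it as a CNN. Let $\mu(\b D)$ be the largest absolute inner product between distinct normalized columns. For $J=1$, under the condition
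\begin{equation}\label{coh}
\lambda<\tfrac12\bigl(1+1/\mu(\b D)\bigr),
\end{equation}
their network has error $O(e^{-cK})$ and $O(K(m+d)^2)$ weights, where $c$ depends on $\b D$ and $\lambda$. The same count is used in the later work \cite{LHFZK}. It is a product because every iteration stores the dictionary again.

Is this repetition necessary? One real weight holds a dictionary entry to infinite precision, and the weights may be arbitrary functions of $\b D$. A better design might therefore store the dictionary only a few times, and spend few further weights on accuracy.

Known lower bounds do not exclude such a design. Liu et al.\ \cite{ALISTA} showed that geometric convergence is optimal within a family of LISTA iterations. Bamberger et al.\ \cite{BHK} proved that one hidden layer cannot recover sparse vectors, whereas two sufficiently wide layers can do so approximately. At unrestricted depth, the standard arguments count linear pieces \cite{Tel,ABMM} or degrees of freedom \cite{Yar}. Here the logarithm of the number of supports is $O(\lambda\log d)$, and there are only $md$ degrees of freedom. Moreover, exact ReLU representations have recently proved stronger than expected. Two hidden layers represent every continuous piecewise linear function \cite{Two}, and efficiently solvable integral optimization problems have exact networks of polynomial size \cite{VEF}. We know of no earlier lower bound for sparse coding at unrestricted depth that exceeds $md$.

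{\bf Contributions:} We show that at high accuracy the repetition is necessary.
\begin{itemize}
\item A product lower bound. After a random perturbation of size $\eta$, error $\eta^K$ requires $\Omega(K\lambda d/\log^2d)$ weights in every ReLU network (Theorem~\ref{lower}).
\item A nearly cubic bound. Gaussian dictionaries require $\Omega(\lambda^2d/\log^2d)$ weights for polynomially many digits. Exact recovery requires as many for every dictionary with algebraically independent entries (Corollary~\ref{gauss}).
\item Sharpness. The product bound is attained up to logarithmic factors, also under \eqref{coh}. At nearly linear sparsity the optimal CNN has $Kd^2$ weights up to such factors (Theorem~\ref{upper}, Corollary~\ref{cnn}).
\item Dependence on the activation. On the same dictionaries, ELU networks with weights shared inside layers need no factor $K$ (Theorem~\ref{elu}).
\end{itemize}
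All statements concern $J=1$. They apply to any $J$ by taking $\b D_2=\dots=\b D_J=\b I$.

\section{Networks and dictionaries}

\subsection{ReLU networks and their weights}

Let $\sigma(t)=\max\{t,0\}$. Logarithms are natural unless a base is shown, and $c,C_0,C_1$ are positive absolute constants.

\begin{defn}[ReLU network]\label{net}
A ReLU network $\Phi:\RR^m\to\RR^d$ has hidden layers
\[
\b h_t(\b y)=\sigma\Bigl(\b V_t\b y+\sum_{s<t}\b U_{t,s}\b h_s(\b y)+\b b_t\Bigr),\qquad t=1,\dots,L,
\]
and its output is an affine function of $(\b y,\b h_1,\dots,\b h_L)$. Its weight count is $W(\Phi)=\sum_tW_t$, where $W_t$ is the number of distinct nonzero values among the entries of $\b U_{t,1},\dots,\b U_{t,t-1}$. Its error is
\[
\err(\Phi,\b D)=\sup\bigl\{\|\Phi(\b D\b x)-\b x\|_2:\ \|\b x\|_0\le\lambda,\ \|\b x\|_\infty\le1\bigr\}.
\]
\end{defn}

Biases, input weights and output weights are free of charge, and no parameter is bounded. The count $W(\Phi)$ is at most the number of edges. For a CNN it is at most twice the number of filter entries, the factor two coming from writing linear layers as $t=\sigma(t)-\sigma(-t)$.

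We consider networks with at most $d^7$ hidden neurons. This is no restriction when weights are counted in either usual way, because our lower bounds are below $d^3$. A network with at most $d^3$ edges has at most $d^3$ nonconstant neurons. A CNN in the sense of \cite{LFZ} with at most $d^3$ weights has at most $d^3$ channels, each of length at most $d^3$.

\subsection{Perturbed dictionaries}

\begin{assump}\label{ass}
The integers $d\ge2$, $m$ and $\lambda$ satisfy $C_0\log d\le\lambda\le m\le d/(C_0\log d)$, with $C_0$ sufficiently large. We set $N=d^7$ and $\eta=e^{-\Lambda}$, where $\Lambda\ge N^8$. The dictionary is
\[
\b D=\b D_0+\gamma\b G,\qquad \eta\le\gamma\le1,
\]
where $\b D_0\in[-1,1]^{m\times d}$ is fixed and $\b G$ has independent standard normal entries.
\end{assump}

The columns of $\b D$ are $\b d_1,\dots,\b d_d$, and $\hat{\b D}$ is $\b D$ with normalized columns. The choice $\b D_0=\b 0$, $\gamma=1$ gives a Gaussian dictionary. The choice $\gamma=\eta$ gives a very small perturbation of $\b D_0$. The network is always chosen after $\b D$. We put
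\[
\ell=\lceil2\log_2N\rceil,\qquad B=\lfloor\lambda d/(400\ell)\rfloor .
\]

\section{The number of weights needed for sparse feature extraction}

The lower bounds follow from one structural theorem. Its proof and the proofs of the upper bounds are given in the Appendix.

\subsection{Networks with few weights are affine near a sparse signal}

List the hidden neurons layer by layer. A \emph{block} is an interval of this list such that the weights joining two neurons of the interval take at most $B$ distinct nonzero values. Weights entering the interval from outside are unrestricted, and a block may be very deep.

\begin{thm}[Linearization]\label{lin}
Under Assumption~\ref{ass}, with probability at least $1-1/\Lambda$, we have $\|\b D\|_F\le\Lambda$ and the following holds for every integer $1\le T\le\lambda/(10\ell)$. If a ReLU network has at most $N$ neurons and splits into at most $T$ blocks, then it is affine on a ball of radius $\eta^{10\ell T}$ around some point $\b D\b x^0$ with $\|\b x^0\|_0\le\lambda-1$ and $\|\b x^0\|_\infty\le\eta$.
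\end{thm}

The idea is as follows. We first activate a random set of $\lambda/2$ atoms. We then make the blocks affine one at a time, using $\ell$ more atoms for each. A block can resist only if, for every choice of these atoms, one of its slopes is almost orthogonal to all the chosen atoms. We show that the internal weights of such a block predict one coordinate of each of many atoms from the preceding atoms. If the block resists for many initial sets, it predicts $\Omega(\lambda d)$ independent Gaussian numbers. This is impossible with only $B$ real parameters.

\subsection{Lower bounds for ReLU networks}

\begin{thm}[Product lower bound]\label{lower}
Under Assumption~\ref{ass}, with probability at least $1-1/\Lambda$, the following holds for every integer $K$ with $C_0\log d\le K\le\lambda$. If a ReLU network $\Phi$ has at most $d^7$ neurons and $\err(\Phi,\b D)\le\eta^K$ or $\err(\Phi,\hat{\b D})\le\eta^K$, then
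\[
W(\Phi)\ge\frac{c\,K\lambda d}{\log^2d},
\]
and $\Phi$ has at least $cK\sqrt{\lambda d}/\log^{3/2}d$ neurons.
\end{thm}

\begin{proof}
Let $T=\lfloor K/(20\ell)\rfloor\ge1$, and suppose that $\Phi$ splits into at most $T$ blocks. Let $\b M\in\RR^{d\times m}$ be its linear part on the ball given by Theorem~\ref{lin}, and put $\varepsilon=\eta^{10\ell T+1}$. The vectors $\b x^0$ and $\b x^0+\varepsilon\b e_i$ are $\lambda$-sparse, lie in the unit cube, and are mapped by $\b D$ into the ball. Hence
\[
\varepsilon\|\b M\b d_i-\b e_i\|_2\le2\err(\Phi,\b D),\qquad i\in[d].
\]
Since $\b M\b D$ has rank at most $m$, we have $\|\b M\b D-\b I\|_F^2\ge d-m\ge d/2$. It follows that $\err(\Phi,\b D)\ge\varepsilon/3>\eta^K$. The same argument applies to $\hat{\b D}$, because $\b D\b x^0=\hat{\b D}\hat{\b x}^0$ for a vector $\hat{\b x}^0$ with the same support and $\|\hat{\b x}^0\|_\infty\le\Lambda\eta$. Thus $\Phi$ has no such splitting.

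Now form blocks greedily. Start a block with one layer, and append further layers while the sum of their counts $W_t$ is at most $B$. The first layer that does not fit starts the next block. Each new start accounts for more than $B$ weights, and no layer is charged twice. This gives at most $W(\Phi)/B+1$ blocks, so $W(\Phi)\ge BT$. Any $\lfloor\sqrt B\rfloor$ consecutive neurons also form a block, so there are more than $T\lfloor\sqrt B\rfloor$ neurons.
\end{proof}

\begin{cor}[Gaussian and generic dictionaries]\label{gauss}
Let $d,m,\lambda$ be as in Assumption~\ref{ass}, and consider ReLU networks with at most $d^7$ neurons.
\begin{enumerate}
\item[(1)] For a Gaussian dictionary $\b D$, with probability at least $1-d^{-56}$, every network with $\err(\Phi,\b D)\le\exp(-d^{57})$ has $W(\Phi)\ge c\lambda^2d/\log^2d$.
\item[(2)] If the entries of $\b D$ are algebraically independent over $\mathbb Q$, every network with $\err(\Phi,\b D)=0$ satisfies the same bound.
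\end{enumerate}
\end{cor}

\begin{proof}
For (1), take $\Lambda=d^{56}$ and $K=\lambda$. Letting $\Lambda\to\infty$ instead shows that the dictionaries with a smaller exact network form a Lebesgue null set. By the Tarski--Seidenberg theorem this set is semialgebraic over $\mathbb Q$. It therefore lies in the zero set of a nonzero rational polynomial, which proves (2).
\end{proof}

Take $m\asymp d/\log d$ and $\lambda$ a small multiple of $m/\log d$. This is within the usual range of stable recovery by $\ell_1$ minimization \cite{FR}, and the bound is $\Omega(d^3/\log^6d)$. By the Lindemann--Weierstrass theorem, part (2) applies to the dictionary whose entries are $e^{\sqrt p}$ for the first $md$ primes $p$.

\subsection{Matching constructions and other activation functions}

Theorem~\ref{lower} gives the correct dependence on each of $K$, $\lambda$ and $d$.

\begin{thm}[Optimal number of weights]\label{upper}
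Let $d,m,\lambda,\eta$ be as in Assumption~\ref{ass}, with $\lambda\ge\log^2d$ and $m\ge C_1\lambda\log d$. There is a column-normalized $m\times d$ dictionary with the following properties for all integers $C_0\log d\le K\le\lambda$:
\begin{enumerate}
\item[(1)] every ReLU network with at most $d^7$ neurons and error at most $\eta^K$ has $W(\Phi)\ge cK\lambda d/\log^2d$;
\item[(2)] some ReLU network with $O(K\lambda d\log d)$ nonzero parameters in total has error at most $\eta^K$.
\end{enumerate}
If $m\ge C_1\lambda^2\log d$, the dictionary can be chosen to satisfy \eqref{coh}.
\end{thm}

\begin{cor}[Optimal CNN size]\label{cnn}
In Theorem~\ref{upper}, let $m\asymp d/\log d$ and $\lambda\asymp d/\log^2d$. The smallest ReLU-activated CNN in the sense of \cite{LFZ} with error at most $\eta^K$ has $\Omega(Kd^2/\log^4d)$ and $O(Kd^2\log^4d)$ weights.
\end{cor}

The network in part (2) repeats a single module $O(K)$ times. Tying weights across layers thus saves a factor of about $K$, and no redesign of an untied network can recover this saving.

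The lower bounds extend, with other constants, to any fixed continuous activation with finitely many linear pieces, such as Leaky ReLU, since it is a combination of a bounded number of ReLUs. They do not extend to all ReLU-type activations of \cite{LFZ}. That class contains ELU, given by $\rho(t)=t$ for $t\ge0$ and $\rho(t)=e^t-1$ for $t<0$.

\begin{thm}[ELU networks store the dictionary once]\label{elu}
For the dictionary of Theorem~\ref{upper} and every $K\le\lambda$, some ELU network with at most $d^7$ neurons has error at most $\eta^K$ and weight count $O(\lambda d\log d)$. This remains true if the distinct values of all biases, input weights and output weights are counted in each layer.
\end{thm}

\begin{remark}[Scope]
The unit of accuracy $\eta$ is exponentially small in a power of $d$, and we have not optimized that power. Our results say nothing about moderate accuracy, such as $2^{-d}$. The linear growth in $K$ is proved only up to $K=\lambda$. For Gaussian dictionaries we have no matching upper bound. Finally, the sparsity in Corollary~\ref{cnn} is larger than \eqref{coh} allows. Under \eqref{coh}, the law proved here is $K\lambda d$.
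\end{remark}

\section{Conclusion}

Unrolled ReLU networks store their dictionary once per iteration, and at high accuracy this cost cannot be avoided. For suitable dictionaries the optimal number of weights is $K\lambda d$ up to logarithmic factors. For generic dictionaries, exact recovery needs polynomially more weights than the dictionary has entries when $\lambda$ is close to $m$. It remains open whether the product law holds at moderate accuracy.

\appendix
\section*{Appendix}

Appendix~\ref{A} proves Theorem~\ref{lin}. Appendix~\ref{Bb} proves Theorem~\ref{upper}, Corollary~\ref{cnn} and Theorem~\ref{elu}.

Several ingredients are borrowed. Cutting a computation into segments and simplifying it by fixing inputs are classical methods \cite{BC,FSS}. Measuring real constants by transcendence degree, or by linear dimension over a subfield, comes from algebraic complexity \cite{BCS,ShS}. We use a log-determinant, as in \cite{APS}, as a quantitative substitute for that dimension. Lemma~\ref{sample} is a sample compression argument \cite{LW}. The main new step is Lemma~\ref{predict}.

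\section{Proof of the linearization theorem}\label{A}

Assumption~\ref{ass} is in force. It makes $d$ as large as we wish, and we use $\Lambda\ge N^8$ without comment to absorb polynomial factors. Set
\[
\theta=\eta^{7\ell+1},\qquad k=\lfloor\lambda/2\rfloor,\qquad b=\lfloor\lambda/4\rfloor,\qquad d'=\lfloor d/2\rfloor.
\]
The choice of $B$ gives
\begin{equation}\label{budget}
B\log(1/\theta)\le bd\Lambda/8 .
\end{equation}
A \emph{sample} is the set of values of $k$ independent uniform draws from $[d']$.

Every compact set $\mathcal Z\subset\RR^n$ contains linearly independent vectors of which every element of $\mathcal Z$ is a combination with coefficients in $[-1,1]$. Indeed, choose in $\mathcal Z$ a basis of its span with maximal volume, and apply Cramer's rule. We call such a basis a \emph{spanner} \cite{AK}.

Let $\Omega$ be the event that $\|\b D\|_F\le\Lambda$ and that any $m$ columns of $\b D$ have smallest singular value at least $\eta^2$. If the second condition fails, one of these columns is within $\sqrt m\,\eta^2$ of the span of the other $m-1$. Markov's inequality and the bound on the normal density give
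\[
\Pr(\Omega^c)\le2N^2/\Lambda^2+2^dm^{3/2}\eta\le1/(2\Lambda).
\]

\subsection{Reduction to a single block}

Pad each block with idle neurons so that it has exactly $N$ neurons. Its internal weights then form a \emph{block matrix}: a strictly lower triangular $\b U\in\RR^{N\times N}$ with at most $B$ distinct nonzero entries. For $\pi=(\omega,n)\in\Pi:=\{0,1\}^N\times[N]$, let $\b c_\pi^\top$ be the $n$-th row of $(\b I-\b U\operatorname{diag}\omega)^{-1}$. Given $\b V\in\RR^{N\times m}$, define the \emph{slopes} $\b v_\pi=\b V^\top\b c_\pi$. For $I\subset[d]$, put
\[
Z(I)=\bigl\{\pi:\ \b v_\pi\ne\b 0\ \text{ and }\ |\b v_\pi^\top\b d_i|\le\theta\|\b v_\pi\|_2\text{ for all }i\in I\bigr\}.
\]

\begin{defn}[Bad sets]
A set $S\subset[d']$ is bad for $\b U$ if there is a matrix $\b V$ such that $Z(S\cup S')\ne\emptyset$ for every $S'\subset[d]$ with $|S'|\le\ell$.
\end{defn}

\begin{lem}[Few samples are bad]\label{few}
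With probability at least $1-1/\Lambda$ over $\b D$, the event $\Omega$ holds and, for every block matrix $\b U$, a sample is bad for $\b U$ with probability at most $d\,2^{-k}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{lin}]
Fix $\b D$ as in Lemma~\ref{few}. Since $Td\,2^{-k}<1$, some sample $S$ is bad for none of the blocks. Put $r_t=\eta(\eta^2\theta)^t$ and $\b x^{(0)}=\b 0$. We construct $\b x^{(t)}$ so that all neurons of the first $t$ blocks are affine on the ball $\mathcal B_t$ of radius $r_t$ around $\b D\b x^{(t)}$.

On $\mathcal B_t$, the vector $\b g$ of pre-activations of the next block is the unique solution of
\begin{equation}\label{fix}
\b g=\b U\sigma(\b g)+\b V\b y+\boldsymbol\beta
\end{equation}
for some $\b V$ and $\boldsymbol\beta$. Let $\b g^\omega(\b y)=(\b I-\b U\operatorname{diag}\omega)^{-1}(\b V\b y+\boldsymbol\beta)$. Its $n$-th coordinate $g_\pi$, where $\pi=(\omega,n)$, is affine with gradient $\b v_\pi$.

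As $S$ is not bad, there is a set $S'$ with $|S'|\le\ell$ and $Z(S\cup S')=\emptyset$. Let $\b x^{(t+1)}=\b x^{(t)}+\eta r_t\boldsymbol\xi$, where $\boldsymbol\xi$ is uniform on $[-1,1]^{S\cup S'}$ and zero elsewhere. Then $\mathcal B_{t+1}\subset\mathcal B_t$. If $\b v_\pi\ne\b 0$, some $i\in S\cup S'$ has $|\b v_\pi^\top\b d_i|>\theta\|\b v_\pi\|_2$. Conditioning on the other coordinates of $\boldsymbol\xi$ gives
\[
\Pr\bigl(|g_\pi(\b D\b x^{(t+1)})|\le r_{t+1}\|\b v_\pi\|_2\bigr)\le\frac{r_{t+1}}{\eta r_t\theta}=\eta .
\]
Since $|\Pi|\eta<1$, some $\boldsymbol\xi$ avoids all these events. Every $g_\pi$ then has constant sign on $\mathcal B_{t+1}$. Let $\omega$ be the activation pattern at the centre of this ball. Then $\b g^\omega$ solves \eqref{fix} throughout $\mathcal B_{t+1}$, so the block is affine there.

The final vector has at most $k+T\ell\le\lambda-1$ nonzero entries, each of size at most $\eta\sum_tr_t\le\eta$. The final radius is at least $\eta^{1+(7\ell+3)T}\ge\eta^{10\ell T}$.
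\end{proof}

It remains to prove Lemma~\ref{few}.

\subsection{Samples separate small subspaces}

A set $S$ \emph{separates} a subspace $\mathcal L\subset\RR^m$ if $\max_{i\in S}|\b v^\top\b d_i|\ge\eta^3\|\b v\|_2$ for all $\b v\in\mathcal L$.

\begin{lem}[Separation]\label{sample}
On $\Omega$, a sample fails to separate a given subspace $\mathcal L$ of dimension at most $b$ with probability at most $2^{-k}$.
\end{lem}

\begin{proof}
We may assume $\mathcal L\neq\{\b 0\}$. Let $i_1,\dots,i_k$ be the draws. For $I\subset[k]$ with $|I|\le b$, choose a unit vector $\b v_I\in\mathcal L$ minimizing $\max_{t\in I}|\b v^\top\b d_{i_t}|$, as a function of the draws in $I$ only. An empty maximum is zero.

Suppose that separation fails. Let $I$ index a spanner of the projections of $\b d_{i_1},\dots,\b d_{i_k}$ onto $\mathcal L$. The minimum defining $\b v_I$ is below $\eta^3$, so $|\b v_I^\top\b d_{i_t}|\le b\eta^3$ for all $t\in[k]$. On $\Omega$, fewer than $m$ columns satisfy this inequality for any one unit vector. A union bound over $I$ bounds the probability by $2^k(m/d')^{k-b}$. This is at most $2^{-k}$, because $m/d'\le1/16$ and $b\le k/2$.
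\end{proof}

\subsection{A finite description of the slopes}

The matrix $\b V$ has too many parameters for a union bound. However, the linear relations among the slopes are supplied by $\b U$ alone. The next lemma describes these relations to precision $\theta$, with no bound on the weights.

\begin{lem}[Tables]\label{table}
There are a number $F$ with $\log F=O(N^3+\log\Lambda)$ and a family of at most $\theta^{-B}F^{O(N^2)}$ subsets of $[-5,5]$, called tables, each containing $0$ and having at most $F$ elements, with the following property. Every block matrix $\b U$ has a table $\mathcal T$ such that, for every $\b V$, there are a matrix $\b X^*\in\RR^{N\times m}$ with rows of norm at most $1$, vectors $\b a_\pi\in\mathcal T^N$ and numbers $s_\pi\in[1,2]$ satisfying
\begin{equation}\label{coord}
\Bigl\|(\b X^*)^\top\b a_\pi-s_\pi\frac{\b v_\pi}{\|\b v_\pi\|_2}\Bigr\|_2\le4N\theta\qquad\text{whenever }\b v_\pi\ne\b 0 .
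\end{equation}
\end{lem}

\begin{proof}
A block matrix is given by a vector $\b u\in\RR^B$ and a wiring, which assigns $0$ or a coordinate of $\b u$ to each position. There are at most $(B+1)^{N^2}$ wirings; fix one. The entries of $\b c_\pi$ are polynomials in $\b u$ of degree less than $N$. The matrix with columns $(\b c_\pi)_{\pi\in\Pi}$ has $2^{O(N^2)}$ minors, each of degree at most $N^2$. Let $\mathcal F$ consist of the expressions $\pm2^jf_1/f_2$, where $f_1,f_2$ are products of at most $2N$ minors and $j$ is an integer with $|j|\le2N\log_2(4/\theta)$. Choose $F\geq 2^N$ with $F>|\mathcal F|$ and $\log F=O(N^3+\log\Lambda)$.

The table of $\b u$ consists of $0$ and those numbers $\theta\lfloor f(\b u)/\theta\rfloor$, $f\in\mathcal F$, that are defined and lie in $[-5,5]$. It is determined by the signs of the polynomials $f_2$ and $\pm2^jf_1-t\theta f_2$, for integers $|t|\le6/\theta$. By Warren's theorem \cite{War,GJ}, $M\ge B$ polynomials of degree at most $\Delta$ in $B$ variables have at most $(8e\Delta M/B)^B$ sign patterns in $\{-,0,+\}^M$. Here $M=O(F/\theta)$, $\Delta=2N^3$ and $B\le N^2$. This gives the stated number of tables.

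Now fix $\b V$, and consider only indices $\pi$ with $\b v_\pi\ne\b 0$. Let $\pi_1,\dots,\pi_n$ index a spanner of the vectors $\b c_\pi/\|\b v_\pi\|_2$. Write $\b c_\pi=\sum_lr_{\pi l}\b c_{\pi_l}$. Each $r_{\pi l}$ is a quotient of two minors, up to sign, and
\[
\frac{\b v_\pi}{\|\b v_\pi\|_2}=\sum_{l=1}^n\alpha_{\pi l}\frac{\b v_{\pi_l}}{\|\b v_{\pi_l}\|_2},\qquad
\alpha_{\pi l}=r_{\pi l}\frac{\|\b v_{\pi_l}\|_2}{\|\b v_\pi\|_2}\in[-1,1].
\]

The norms depend on $\b V$, and we remove them by rescaling. Form the bipartite graph that joins $\pi$ to $l$ when $|\alpha_{\pi l}|\ge\theta$, and take a spanning forest. Moving outward from a root in each tree, choose $s_\pi,s'_l\in[1,2)$ so that $\alpha'_{\pi l}:=s_\pi\alpha_{\pi l}s'_l$ is plus or minus an integer power of two on every forest edge. These powers lie in $[\theta,4]$.

Any other edge closes a cycle of length at most $2N$ with the forest. Multiply and divide the entries $\alpha'$ alternately around this cycle. All factors attached to vertices cancel, so the result equals the same alternating product of the entries $r$. Consequently, on every edge, $\alpha'_{\pi l}=f(\b u)$ for some $f\in\mathcal F$.

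Set $a_{\pi l}=\theta\lfloor\alpha'_{\pi l}/\theta\rfloor$ on edges and $a_{\pi l}=0$ otherwise. Then $a_{\pi l}\in\mathcal T$ and $|a_{\pi l}-\alpha'_{\pi l}|\le4\theta$. Let the $l$-th row of $\b X^*$ be $\b v_{\pi_l}^\top/(s'_l\|\b v_{\pi_l}\|_2)$, and pad $\b X^*$ and $\b a_\pi$ with zeros. This yields \eqref{coord}.
\end{proof}

\subsection{A bad set predicts many atoms}

For quadratic forms $P\ge0$ and $Q>0$ on $\RR^{N\times m}$, let
\[
H(P\mid Q)=\log\det(Q+P)-\log\det Q=\log\det\bigl(I+P^{1/2}Q^{-1}P^{1/2}\bigr).
\]
This quantity is nondecreasing in $P$ and nonincreasing in $Q$. It equals $\sum_j\log(1+t_j)$ over the $Nm\le N^2$ eigenvalues $t_j$ of $P$ relative to $Q$. Therefore
\begin{gather}
H(P+P'\mid Q)=H(P\mid Q)+H(P'\mid Q+P)\le H(P\mid Q)+H(P'\mid Q),\label{H1}\\
H(P\mid Q)\le N^2\log(1+a)\quad\text{if }P\le aQ,\label{H2}\\
H(P\mid Q)\ge\log\bigl(P(\b X)/Q(\b X)\bigr)\quad\text{for all }\b X\ne\b 0.\label{H3}
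\end{gather}

A \emph{record} consists of a set $S\subset[d']$ and $N\times N$ matrices $\b A_0$ and $\b A_i$, $d'<i\le d$. Any record defines the following \emph{scan} of any dictionary. Its state is a triple $(\b A,\tau,Q)$, which starts from
\[
\b A=\b A_0,\qquad\tau=\theta,\qquad Q(\b X)=\|\b X\|_F^2+\theta^{-2}\sum_{j\in S}\|\b A_0\b X\b d_j\|_2^2 .
\]
For $i=d'+1,\dots,d$ in turn, define
\begin{gather*}
P(\b X)=\tau^{-2}\|\b A\b X\|_F^2,\qquad P_{\b z}(\b X)=\tau^{-2}\|\b A_i\b X\b z\|_2^2,\qquad\phi=H(P\mid Q),\\
\mathcal Z_i=\bigl\{\b z\in\RR^m:\ \|\b z\|_2\le\Lambda,\ H(P_{\b z}\mid Q)\le\phi/(4m)\bigr\}.
\end{gather*}
If some unit vector $\boldsymbol\nu$ has $\max_{\b z\in\mathcal Z_i}|\boldsymbol\nu^\top\b z|<\eta^6$, let $\boldsymbol\nu_i$ be the first such vector in a fixed dense sequence on the sphere. Then take one of three actions.
\begin{enumerate}
\item[(a)] If there is no such vector, \emph{select} $i$: replace $\b A$ by $\b A_i$ and $\tau$ by $\tau/\eta^7$.
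\item[(b)] If $\boldsymbol\nu_i$ exists and $\b d_i\notin\mathcal Z_i$, replace $Q$ by $Q+P_{\b d_i}$.
\item[(c)] If $\boldsymbol\nu_i$ exists and $\b d_i\in\mathcal Z_i$, call $i$ \emph{predicted} and change nothing.
\end{enumerate}
For a fixed record, the existence and the value of $\boldsymbol\nu_i$ are measurable functions of $\b d_1,\dots,\b d_{i-1}$ alone. Informally, $Q$ collects what is known about $\b X^*$, and $\phi$ measures what remains unknown about the slopes that survive the selected atoms.

\begin{lem}[Prediction]\label{predict}
Suppose that $\Omega$ holds and $S$ is bad for $\b U$. Then there is a record with set $S$ and with all matrix entries in the table of $\b U$, whose scan predicts at least $d/4$ indices. For each predicted $i$,
\begin{equation}\label{normal}
|\boldsymbol\nu_i^\top\b d_j|<\eta^6\qquad\text{for all }j\in S\cup\{i\}.
\end{equation}
\end{lem}

\begin{proof}
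Take $\b V$ from the definition of a bad set, and take $\b X^*$ and $\b a_\pi$ from Lemma~\ref{table}. For $I\subset[d]$, let $\b A(I)$ have as its rows a spanner of $\{\b a_\pi:\pi\in Z(I)\}$, padded with zero rows. If $I\subset I'$, then $Z(I')\subset Z(I)$, and hence
\begin{equation}\label{nest}
\b A(I')=\b M\b A(I)\quad\text{for some }\b M\text{ with }\|\b M\|_2\le N .
\end{equation}
From \eqref{coord} we obtain
\begin{equation}\label{true}
\|\b A(I)\b X^*\b d_j\|_\infty\le\Lambda^2\theta\ \text{ for }j\in I,\qquad
\|\b A(I)\b X^*\|_F\ge\tfrac12\ \text{ if }Z(I)\ne\emptyset .
\end{equation}
We build the record while running the scan. Put $\b A_0=\b A(S)$. If $S'$ is the set of indices selected before step $i$, put $\b A_i=\b A(S\cup S'\cup\{i\})$. The current matrix $\b A$ is then always $\b A(S\cup S')$.

\emph{Bounds on $\phi$.} Initially $P\le25N^2\theta^{-2}Q$, so $\phi\le N^3\Lambda$ by \eqref{H2}. Since $\tau\ge\theta$, the first part of \eqref{true} gives $Q(\b X^*)\le N+dN\Lambda^4\le\Lambda^5$ at all times. As long as $|S'|\le\ell$, we have $\tau\le\eta$, and $Z(S\cup S')\ne\emptyset$ because $S$ is bad. Then \eqref{H3} and \eqref{true} give
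\begin{equation}\label{floor}
\phi\ge\log\bigl(\eta^{-2}/(4\Lambda^5)\bigr)\ge\Lambda .
\end{equation}
Put $\kappa=N^2\log(1+N^2\Lambda^2)$, and note that $\kappa\le\Lambda/(8m)$.

\emph{Action (a).} The set $\mathcal Z_i$ spans $\RR^m$. Let $\b z_1,\dots,\b z_m$ be a spanner of it. Every unit vector $\boldsymbol\nu$ satisfies $\sum_j|\boldsymbol\nu^\top\b z_j|\ge\eta^6$, so $\sum_j\b z_j\b z_j^\top\succeq\eta^{14}\b I$. The new form $P$ is $\eta^{14}\tau^{-2}\|\b A_i\b X\|_F^2$, which is therefore at most $\sum_jP_{\b z_j}$. By \eqref{H1}, the new value of $\phi$ is at most $m\cdot\phi/(4m)=\phi/4$.

\emph{Action (b).} By \eqref{nest}, $P_{\b d_i}\le N^2\Lambda^2P$, so $H(P_{\b d_i}\mid Q+P)\le\kappa$. As $\b d_i\notin\mathcal Z_i$ and $\|\b d_i\|_2\le\Lambda$, we have $H(P_{\b d_i}\mid Q)>\phi/(4m)$. Applying the identity in \eqref{H1} in both orders, and then \eqref{floor}, shows that the new value of $\phi$ is
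\[
H(P\mid Q+P_{\b d_i})=\phi+H(P_{\b d_i}\mid Q+P)-H(P_{\b d_i}\mid Q)\le\Bigl(1-\frac1{8m}\Bigr)\phi .
\]

\emph{Counting the actions.} An $\ell$-th selection would give $\phi\le4^{-\ell}N^3\Lambda<\Lambda$, contrary to \eqref{floor}. Thus (a) occurs fewer than $\ell$ times, and \eqref{floor} holds throughout. It follows that (b) occurs at most $24m\log N$ times. At least $d/2-\ell-24m\log N\ge d/4$ indices are therefore predicted.

Finally, let $j\in S$. By \eqref{nest} and the initial value of $Q$, we have $P_{\b d_j}\le N^2Q$ at every step. Hence $H(P_{\b d_j}\mid Q)\le\kappa\le\phi/(4m)$, that is, $\b d_j\in\mathcal Z_i$. For predicted $i$ we also have $\b d_i\in\mathcal Z_i$. This proves \eqref{normal}.
\end{proof}

\subsection{Many bad sets predict too much}

\begin{proof}[Proof of Lemma~\ref{few}]
A \emph{witness} consists of $b$ records whose matrix entries all lie in one table, together with sets $I_1,\dots,I_b\subset\{d'+1,\dots,d\}$ of size at least $d/4$. Write $\boldsymbol\nu_{r,i}$ for the vector $\boldsymbol\nu_i$ in the scan of the $r$-th record. The witness \emph{succeeds} on $\b D$ if, for all $r\in[b]$ and $i\in I_r$, this vector exists and
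\begin{equation}\label{succ}
|\boldsymbol\nu_{r,i}^\top\b d_i|<\eta^6,\qquad
\operatorname{dist}(\boldsymbol\nu_{r,i},\mathcal L_{r,i})\ge\eta^4,
\end{equation}
where $\mathcal L_{r,i}=\operatorname{span}\{\boldsymbol\nu_{r',i}:r'<r,\ i\in I_{r'}\}$. The set of all witnesses does not depend on $\b D$.

\emph{Many bad samples give a successful witness.} Suppose that $\Omega$ holds and that a sample is bad for some $\b U$ with probability greater than $d\,2^{-k}$. Assume that the first $r-1$ records have been chosen. The subspaces $\mathcal L_{r,i}$ are then fixed and have dimension less than $b$. By Lemma~\ref{sample}, some bad sample $S$ separates all of them. Take the record given by Lemma~\ref{predict} for $S$, and let $I_r$ be its set of predicted indices.

The first condition in \eqref{succ} is part of \eqref{normal}. If some $\b v\in\mathcal L_{r,i}$ were within $\eta^4$ of $\boldsymbol\nu_{r,i}$, then separation and \eqref{normal} would give
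\[
\eta^3/2\le\max_{j\in S}|\b v^\top\b d_j|\le\eta^6+\Lambda\eta^4,
\]
which is false. After $b$ rounds we have a successful witness.

\emph{A fixed witness rarely succeeds.} Reveal the columns of $\b D$ in order. Before $\b d_i$ is revealed, all the vectors $\boldsymbol\nu_{r,i}$ are determined. Suppose that they exist and satisfy the distance condition for all $r$ with $i\in I_r$; otherwise the witness has already failed. Given the products $\boldsymbol\nu_{r',i}^\top\b d_i$ for $r'<r$ with $i\in I_{r'}$, the product $\boldsymbol\nu_{r,i}^\top\b d_i$ is normal with standard deviation at least $\gamma\eta^4\ge\eta^5$. It lies in $(-\eta^6,\eta^6)$ with conditional probability at most $\eta$. The witness therefore succeeds with probability at most $\eta^{bd/4}$.

\emph{There are few witnesses.} We choose a table, then at most $bdN^2\le N^4$ entries from it, and then $2b$ subsets of $[d]$. By Lemma~\ref{table} and \eqref{budget}, the logarithm of the number of witnesses is at most
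\[
B\log(1/\theta)+O(N^7+N^4\log\Lambda)\le bd\Lambda/8+\Lambda .
\]
Thus some witness succeeds with probability at most $\eta^{bd/8-1}\le\eta$. Adding $\Pr(\Omega^c)$ completes the proof.
\end{proof}

\section{Proofs of the upper bounds}\label{Bb}

By \cite[Proposition 6]{BGIKS}, there is a bipartite graph with $d$ left vertices of degree $p=O(\log d)$ and with $m'=O(\lambda\log d)$ right vertices, in which every left set $X$ with $|X|\le2\lambda$ has at least $\frac{19}{20}p|X|$ neighbours. Let $\b E\in\{0,1\}^{m'\times d}$ be its adjacency matrix. The next lemma writes the parallel decoder of \cite{SS,Ind} as a network.

\begin{lem}[Exact decoding for an expander]\label{exp}
There is a ReLU network $\Psi$ with $\Psi(\b E\b x)=\b x$ for all $\lambda$-sparse $\b x$. It has $O(d\log^3d)$ nonzero parameters, all equal to $\pm1$, width $O(d\log d)$ and depth $O(\log^2d)$. Its Lipschitz constant in the maximum norm is $d^{O(\log d)}$.
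\end{lem}

\begin{proof}
Let $\mathcal M(\b y)_i$ be the $\lceil p/2\rceil$-th smallest entry of $\b y$ among the neighbours of $i$. Let $\b z$ have $s$ nonzero entries, where $1\le s\le\lambda$. We claim that $\mathcal M(\b E\b z)$ differs from $\b z$ in fewer than $s/2$ coordinates.

Otherwise, take a set $Y$ of $\lceil s/2\rceil$ wrong coordinates, and let $X=Y\cup\operatorname{supp}\b z$. Then $|X|\le\min\{2\lambda,3|Y|\}$. Each $i\in Y$ shares at least $p/2$ of its neighbours with other elements of $X$. By expansion, at most $p|X|/10<p|Y|/2$ edges from $X$ end in shared neighbours. This is a contradiction.

Starting from $\b 0$, the iteration $\b x'\mapsto\b x'+\mathcal M(\b y-\b E\b x')$ therefore reaches $\b x$ in $O(\log\lambda)$ steps when $\b y=\b E\b x$. Each median is computed by a sorting network with $O(p^2)$ comparators and depth $O(p)$. A comparator uses a bounded number of ReLUs, since $\max\{u,v\}=v+\sigma(u-v)$. Each step is $(d+2)$-Lipschitz in $(\b x',\b y)$.
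\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\b D_0$ have unit columns, with its first $m'$ rows equal to $\b E/d$. Put $\b D=\b D_0+\eta\b G$. With positive probability, $\|\b G\|_F\le\Lambda$ and the conclusion of Theorem~\ref{lower} holds. Fix such a $\b G$. Our dictionary is $\hat{\b D}$, and (1) holds for it.

Write $\b y=\hat{\b D}\b x=\b D\b z$, where $z_i=x_i/\|\b d_i\|_2$. Let $\b y'$ and $\b G'$ be the first $m'$ rows of $\b y$ and $\b G$, and iterate
\begin{equation}\label{iter}
\b z^{(0)}=\b 0,\qquad\b z^{(t+1)}=\Psi\bigl(d\,\b y'-d\eta\,\b G'\b z^{(t)}\bigr).
\end{equation}
The argument of $\Psi$ equals $\b E\b z+d\eta\,\b G'(\b z-\b z^{(t)})$. By Lemma~\ref{exp},
\[
\|\b z^{(t+1)}-\b z\|_\infty\le d^{O(\log d)}\Lambda\eta\,\|\b z^{(t)}-\b z\|_\infty\le\eta^{1/2}\|\b z^{(t)}-\b z\|_\infty .
\]
After $2K+1$ steps and a rescaling of the coordinates, the error is $O(\sqrt d\,\eta^{K+1/2})\le\eta^K/2$. Each step uses $O(m'd+d\log^3d)=O(\lambda d\log d)$ parameters. This proves (2).

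If $m\ge C_1\lambda^2\log d$, Hoeffding's inequality gives a sign matrix with $m-m'$ rows and coherence at most $1/(4\lambda)$. Use a multiple of it for the remaining rows of $\b D_0$. Then $\mu(\hat{\b D})\le1/(4\lambda)+p/d^2+O(\Lambda\eta)<1/(2\lambda)$, which implies \eqref{coh}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cnn}]
The lower bound is Theorem~\ref{upper}(1), together with the discussion after Definition~\ref{net}. For the upper bound, carry $\b y'$ and the current iterates from layer to layer. Then \eqref{iter} becomes a network without skip connections, of width $O(d\log d)$ and depth $O(K\log^2d)$. On bounded inputs, a layer of width $n$ is realized by a CNN with $O(n^2)$ weights \cite{FLZ,LFZ}. The total is $O(Kd^2\log^4d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{elu}]
Store the entries of $d\eta\,\b G'$, which lie in $(-1,1)$, as the outputs of $m'd$ constant neurons in the first layer. This uses $m'd$ biases. As $\varepsilon\downarrow0$, we have $\varepsilon\rho(t/\varepsilon)\to\sigma(t)$ and
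\[
\frac{e}{4\varepsilon^2}\sum_{s=\pm1}\Bigl[\rho\bigl(-1+s\varepsilon(g+z)\bigr)-\rho\bigl(-1+s\varepsilon(g-z)\bigr)\Bigr]\longrightarrow gz ,
\]
both uniformly on bounded sets. In \eqref{iter}, replace every ReLU by the first expression. Replace every product with a stored entry $g$ by the second, using the same $\varepsilon$ throughout.

The resulting networks converge uniformly on the bounded set of inputs to the network of Theorem~\ref{upper}, whose error is at most $\eta^K/2$. For small $\varepsilon$ the error is therefore at most $\eta^K$. There are $O(K\lambda d\log d)$ neurons and $O(K\log^2d)$ layers. Apart from the stored entries and the $d$ output scalings, each layer uses a bounded number of distinct parameter values. The count is $O(m'd+K\log^2d)=O(\lambda d\log d)$.
\end{proof}

\end{document}
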